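# Distributed economic dispatch with a logarithmic barrier and privacy noise: Critical gain and exact failure exponent under heterogeneous delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictive scheme for distributed economic dispatch enforces capacity limits by a logarithmic barrier of weight $1/\theta$ and masks its messages by Laplace noise of scale $b$. We ask when the barrier can contain the noise. We work on a fixed connected, undirected and unweighted graph on which each generator can reach a limit. The gain $\zeta$ tends to zero with $\zeta b^2$ fixed, and the noise decays over order $1/\zeta$ steps. If $\theta\zeta b^2(d_{\max}+1)>1$, where $d_{\max}$ is the largest degree, a limit is violated with probability bounded away from zero. If $\theta\zeta b^2(d_{\max}+1)<1$, the probability of ever violating a limit is $\zeta^{\Gamma+o(1)}$, and we find $\Gamma$ exactly. Both results allow any set of generators to run without a predictor, under constant heterogeneous delays that are polynomially shorter than $1/\zeta$. The exponent depends on the graph only through its degrees and does not depend on the costs. Below the threshold, when all generators use predictors, we also bound the output fluctuations independently of the algebraic connectivity and show that the privacy of the initial outputs is limited.

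**Keywords:** Economic dispatch; Logarithmic barrier; Heterogeneous time-delay; Laplace noise; Feasibility

## 1. Introduction

The economic dispatch (ED) problem is to divide a power demand among generators at least cost. If neighbors trade power in proportion to the differences of their incremental costs, supply equals demand at every step (Cherukuri & Cortés, 2015; Xiao & Boyd, 2006). Capacity limits can be included through a logarithmic barrier (Li et al., 2016). Chen et al. (2021) added two components to this iteration: a predictor that compensates heterogeneous delays, and Laplace noise that masks the messages.

The barrier and the noise are in conflict, since the former is defined only between the limits and the latter is unbounded. The analysis of Chen et al. (2021) supposes that the outputs keep a fixed distance from the limits. Under Laplace noise this fails with positive probability. We ask how large the probability of a violation is, and how it depends on the network and the delays.

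Earlier works on this kind of question fall into two groups. In optimization, Wu et al. (2023) use barriers to keep every iterate of a distributed method feasible, with noiseless information. Usmanova et al. (2024) allow noisy information in a centralized method by adapting the step size. These are sufficient conditions for methods designed to be safe, and they do not locate the point at which a constant gain fails.

In probability, a Brownian motion repelled from one wall by a logarithmic potential is a Bessel process, which avoids the wall exactly when its dimension is at least two (Revuz & Yor, 1999). Lépingle (2010) treated polyhedra with normal repulsion. For oblique repulsion, Lépingle (2015) gave sufficient conditions for avoiding the corner of a quadrant. In ED the repulsion is in general oblique and the dimension is arbitrary. A generator near its limit draws power from its neighbors and pushes them toward their own limits. The difficulty is to exclude the collective failure of a group of generators, including groups with very different delays.

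We consider the small-gain regime of Section 3, on a fixed connected unweighted graph on which each generator can reach a limit. Our contributions are the following.

- We show that the critical gain is $\zeta=1/(\theta b^2(d_{\max}+1))$. Strictly above it, the failure probability is bounded away from zero. Strictly below it, the failure probability over the infinite horizon is
$$\zeta^{\Gamma+o(1)},\qquad \Gamma=\frac12\min_i\,(1-a_i)\Big(\frac{1}{\theta\zeta b^2(d_i+1)}-1\Big).$$
Here $d_i$ is the degree of generator $i$. The number $a_i$ is zero if generator $i$ uses the predictor; otherwise its delay is $\zeta^{-a_i+o(1)}$ with $a_i<1$. To our knowledge, neither the threshold nor the exponent was known, even without delays.
- Below the threshold, and with predictors at all generators, we bound the covariance of the outputs by a multiple of the Laplacian, after modifying the run on an event of vanishing probability. We also give a test that limits the privacy of any such run.

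Section 2 collects notation and Section 3 states the problem. Section 4 determines the failure probability. Section 5 treats accuracy and privacy, and Section 6 concludes.

## 2. Mathematical preliminaries

The communication graph has node set $\mathcal V=\{1,\dots,N\}$ with $N\ge2$, neighbor sets $\mathcal N_i$, degrees $d_i$ and Laplacian $\mathcal L$. For $S\subset\mathcal V$, let $\partial S$ be the set of nodes outside $S$ with a neighbor in $S$. The vector $\mathbf e_i$ is the $i$th unit vector.

**Assumption 1.** The graph is undirected, unweighted and connected.

All limits are taken as $\zeta\to0$, and inequalities are asserted for sufficiently small $\zeta$. The letters $c$ and $C$ denote positive constants that do not depend on $\zeta$ and may change between occurrences. We put $\chi=\ln^2(1/\zeta)$.

The law $\mathrm{Lap}(b)$ has density $e^{-|u|/b}/(2b)$ and variance $2b^2$. Let $\omega_1,\dots,\omega_n$ be independent Laplace variables with scales at most $b$. Since $\mathbb E\exp\big(\sum_k\omega_k/(2b\sqrt n)\big)\le(1-\frac1{4n})^{-n}\le\frac43$, we have
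$$\mathbb P\Big\{\Big|\sum_k\omega_k\Big|>ub\sqrt n\Big\}\le3e^{-u/2}.\tag{1}$$
For Lipschitz $g\in C^1(\mathbb R^n)$, we also have the Poincaré inequality (Bobkov & Ledoux, 1997)
$$\operatorname{Var}g(\omega)\le4b^2\,\mathbb E\|\nabla g(\omega)\|_2^2.\tag{2}$$

## 3. Problem formulation

Write $x_i=P_i-P_{i,\min}$ and $\bar x_i=P_{i,\max}-P_i$ for the two margins of generator $i$, and let $m_i=\min(x_i,\bar x_i)$. The penalized cost is
$$f_i(P_i)=\alpha_iP_i^2+\beta_iP_i-\frac1\theta(\ln x_i+\ln\bar x_i),\qquad\alpha_i>0.$$
Let $\mathcal X=\{P:\mathbf 1^TP=P_d,\ m_i>0\text{ for all }i\}$, and let $P^\star$ minimize $f=\sum_if_i$ over $\mathcal X$. Starting from $P(0)\in\mathcal X$, the outputs evolve by
$$P(K+1)=P(K)-\zeta\mathcal L\big(\nabla f(Q(K))+\omega(K)\big).\tag{3}$$
The noises $\omega_i(K)\sim\mathrm{Lap}(b\varphi_i^K)$ are independent, and $\mathcal F_K$ is generated by $\omega(0),\dots,\omega(K-1)$. Generator $i$ broadcasts $\nabla f_i(Q_i(K))+\omega_i(K)$, where $Q_i(K)$ is its estimate of its own output under a delay $\tau_i\ge1$. We allow two kinds of generators.

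A *predictive* generator runs the predictor of Chen et al. (2021), driven by its applied inputs, with gain $k_f\in(0,1)$. By Eqs. (11) and (14) of that paper, whatever the delay,
$$Q_i(K)=P_i(K)+(1-k_f)^K\big(Q_i(0)-P_i(0)\big).\tag{4}$$
The initial estimate $Q_i(0)$ lies strictly between the limits. For such a generator we set $n_i=1$.

An *uncompensated* generator uses $Q_i(K)=P_i(K-\tau_i)$, with $P(K)=P(0)$ for $K<0$. For such a generator we set $n_i=\tau_i$.

When all generators are predictive, (3) is Algorithm 1 of Chen et al. (2021). There $b=1$, which can be arranged by changing the unit of cost. This change leaves $\theta\zeta b^2$ unchanged.

The iteration needs order $1/\zeta$ steps to converge. Averaging that many messages reduces noise of scale $b$ to order $\sqrt{\zeta b^2}$. We therefore study the regime
$$\zeta\to0,\qquad\zeta b^2=s,\qquad\varphi_i=e^{-\nu_i\zeta},\qquad n_i=\zeta^{-a_i+o(1)},\tag{5}$$
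where $s>0$, $\nu_i>0$ and $a_i\in[0,1)$ are fixed. The graph, costs, limits, $\theta$, $k_f$ and initial data are also fixed. Define
$$h_i=\sqrt{\zeta n_i},\qquad p_i=\frac1{\theta s(d_i+1)}-1.$$

The *failure event* $F$ is that some $P_i(K)$ or $Q_i(K)$ leaves $(P_{i,\min},P_{i,\max})$. The run ends at that time. Our objective is to determine $\mathbb P\{F\}$. The next assumption is needed only for lower bounds.

**Assumption 2.** For each $i$ there is a dispatch $P^\circ$ with $\mathbf 1^TP^\circ=P_d$ in which generator $i$ is at a limit and all others are strictly between their limits.

This holds, for example, if each generator's range is smaller than the sum of the other ranges.

## 4. The failure probability

The formula has a simple interpretation. If only generator $i$ is near a limit, its margin resembles a Bessel process with scale function $x^{-p_i}$. Such a process comes within $h_i$ of the limit with probability about $h_i^{p_i}$, and at that distance the barrier reacts too late. Lemmas 1–3 are used to show that no other route to failure has a better exponent. Lemma 4 shows that this route is taken.

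Power test functions are classical for chains with drift of order $1/x$ (Menshikov et al., 2016). The new step is the following choice of weights for a group of generators. Call $S\subsetneq\mathcal V$ a *cluster* if it is nonempty and induces a connected subgraph. The principal submatrix of $\mathcal L$ on $S$ has a smallest eigenvalue $\mu_S>0$, with a positive eigenvector by the Perron–Frobenius theorem. Normalize this vector to have sum one, extend it by zero, and call it $v^S$.

**Lemma 1.** *For every cluster $S$, $\ \|\mathcal Lv^S\|_2^2\le\mu_S\,(1+\min_{i\in S}d_i)$.*

**Proof.** On $S$ we have $\mathcal Lv^S=\mu_Sv^S$. For $j\notin S$ we have $(\mathcal Lv^S)_j=-\pi_j$, where $\pi_j=\sum_{k\in\mathcal N_j}v_k^S\in[0,1]$. Since $\mathbf 1^T\mathcal L=0$, $\sum_j\pi_j=\mu_S$. Hence $\|\mathcal Lv^S\|_2^2\le\mu_S^2+\mu_S$. Finally, $\mu_S$ is at most every diagonal entry $d_i$ of the submatrix. □

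The minimum in Lemma 1 is essential: it makes a cluster at least as safe as its safest member. Suppose that all $p_i>0$, and fix $q_i\in(0,p_i)$. Put
$$q_S=\max_{i\in S}q_i,\qquad X_S=\sum_kv_k^Sx_k,\qquad\bar X_S=\sum_kv_k^S\bar x_k,$$
and define the Lyapunov function
$$V(P)=\sum_{\text{clusters }S}A^{|S|}\big(X_S^{-q_S}+\bar X_S^{-q_S}\big).$$

**Lemma 2.** *There are constants $A\ge1$ and $\eta\in(0,\frac12)$ with the following property. Let $P\in\mathcal X$ satisfy $m_i\ge\chi^2\sqrt\zeta$, and let $|Q_i-P_i|\le\eta m_i$, for all $i$. Suppose that either*

*(a) the $\omega_i$ are independent and centered, with variance at most $2b^2$ and $|\omega_i|\le\chi b$; or*

*(b) $\omega$ is deterministic and $\|\omega\|_\infty\le1$.*

*Then $P^+=P-\zeta\mathcal L(\nabla f(Q)+\omega)$ lies in $\mathcal X$, and*
$$\mathbb EV(P^+)\le(1-c\zeta)V(P)+C\zeta.\tag{6}$$

**Proof.** Let $\ell=\min_im_i$. Then $\|P^+-P\|_\infty\le C\zeta/\ell+C\chi\sqrt\zeta=o(\ell)$, so $P^+\in\mathcal X$.

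Fix a cluster $S$. Let $\Delta$ be the increment of $X_S$, and put $Y_S=\sum_{k\in S}v_k^S/x_k$. Jensen's inequality gives $Y_S\ge1/X_S$. The signs of $\mathcal Lv^S$ found in Lemma 1 give
$$\frac{\mathbb E\Delta}\zeta\ge\frac{\mu_SY_S}{\theta(1+\eta)}-C\sum_{k\in S}\frac1{\bar x_k}-C\sum_{j\in\partial S}\frac1{x_j},\qquad\frac{\mathbb E\Delta^2}\zeta\le2s\|\mathcal Lv^S\|_2^2+o(1).$$
Bounded terms have been absorbed into the sums, since the margins are bounded above. Because $|\Delta|=o(X_S)$, Taylor's formula gives
$$(X_S+\Delta)^{-q_S}-X_S^{-q_S}\le q_SX_S^{-q_S-1}\Big(-\Delta+\frac{q_S+1+o(1)}2\,Y_S\Delta^2\Big).$$
Apply Lemma 1 with an index $i\in S$ for which $q_i=q_S$. It gives $(q_S+1)s\|\mathcal Lv^S\|_2^2<\mu_S/\theta$. Put $G_S=X_S^{-q_S-1}Y_S$. For small $\eta$, the expected increment of $X_S^{-q_S}$, divided by $\zeta$, is therefore at most
$$-cG_S+CX_S^{-q_S-1}\Big(\sum_{k\in S}\frac1{\bar x_k}+\sum_{j\in\partial S}\frac1{x_j}\Big).\tag{7}$$

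Let $R$ be a large constant and $J=\sum_k(1/x_k+1/\bar x_k)$. A term of (7) whose denominator $\bar x_k$ or $x_j$ is at least $RX_S$ is at most $CG_S/R$. It is absorbed by $-cG_S$. The other terms are of three types.

- If $\bar x_k<RX_S$ with $k\in S$, then the constant $x_k+\bar x_k$ is at most $CX_S$. So $X_S\ge c$, and the term is at most $CJ$.
- If $x_j<RX_S$ and $S\cup\{j\}=\mathcal V$, then the positive constant $\sum_kx_k$ is at most $CX_S$. Again the term is at most $CJ$.
- If $x_j<RX_S$ and $S'=S\cup\{j\}\ne\mathcal V$, then $S'$ is a cluster, $X_{S'}\le CX_S$ and $q_{S'}\ge q_S$. The term is at most $CG_{S'}$.

The same estimates hold for the upper limits, with $\bar G_S$ defined symmetrically. For large $A$, each term $CG_{S'}$ is absorbed by the negative term of $S'$. Hence
$$\mathbb EV(P^+)-V(P)\le-c\zeta\sum_S(G_S+\bar G_S)+C\zeta J.$$
Since $G_{\{k\}}=x_k^{-q_k-2}$, the last term is at most half the negative sum plus $C\zeta$. Since $G_S\ge cX_S^{-q_S}$, (6) follows. □

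To apply Lemma 2 to a slow generator, we must show that its output moves little during one delay, even if a fast neighbor exerts a large force. The next lemma is a discrete analogue of the oscillation inequality for reflected processes (Williams, 1998).

**Lemma 3.** *Given $B>0$, there are $\rho_0,C_1>0$ with the following property. Let $\rho\le\rho_0$ and $\zeta n\le\rho^2$. Suppose that, for all $j$ and all $K\le k<K+n$,*
$$P(k)\in\mathcal X,\quad\zeta\le\rho\,m_j(k),\quad-\frac B{x_j(k)}\le\nabla f_j(Q_j(k))\le\frac B{\bar x_j(k)},\quad\Big|\zeta\sum_{l=K}^k\omega_j(l)\Big|\le\rho.$$
*Then $\|P(K+t)-P(K)\|_\infty\le C_1\rho$ for $0\le t\le n$.*

**Proof.** Put $w(t)=-\zeta\sum_{k=K}^{K+t-1}\nabla f(Q(k))$, so that
$$P(K+t)-P(K)=\mathcal Lw(t)+O(\rho).\tag{8}$$
Assume the conclusion for all $t<t_1$, and let $W_j=\max_{t\le t_1}w_j(t)\ge0$. The steps taken while $x_j>\rho$ increase $w_j$ by at most $B\rho$ in total. Any single step increases it by at most $B\rho$.

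If $x_j>\rho$ at all times before the maximum is attained, then $W_j\le B\rho$. Otherwise, let $t$ be the last such time with $x_j(K+t)\le\rho$. Then $W_j\le w_j(t)+2B\rho$, and (8) gives $(\mathcal Lw(t))_j\le C\rho$. In both cases,
$$d_jW_j\le\sum_{k\in\mathcal N_j}W_k+C\rho.$$
The entries of $\mathcal LW$ are thus at most $C\rho$ and sum to zero. By connectedness, $\max_jW_j-\min_jW_j\le C\rho$.

Some $j$ has $x_j(K)\ge\frac1N\sum_kx_k$, which is a positive constant. If $\rho_0$ is small in terms of $C_1$, the induction hypothesis keeps this $x_j$ above $\rho$ for $t<t_1$. So $W_j\le B\rho$, and hence $\max_jW_j\le C\rho$. Symmetrically, $w_j(t)\ge-C\rho$ for all $j$ and $t\le t_1$. These constants do not depend on $C_1$, so (8) closes the induction. □

**Lemma 4.** *Let Assumptions 1 and 2 hold, and fix $i$. If $p_i>0$, let $q\in(p_i,p_i+1)$. If $p_i<0$, let $q=0$. In either case $\mathbb P\{F\}\ge c\,h_i^q$.*

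**Proof.** We omit the index $i$ from $p,h,d,\tau$ and $x$. By symmetry, assume that $P_i^\circ=P_{i,\min}$. Choose $r$ strictly between $0$ and $p$ with $r>q-1$. This is possible because $p>-1$.

*Step 1: a test function.* Write $z=(t,P)$ and $z(K)=(\zeta K,P(K))$. Fix a small $T>0$ and an open ball $\mathcal B$ centered at $(T,P^\circ)$, of radius at most $T$. Take the radius so small that, on the doubled ball, all margins other than $x$ are bounded below. Let $\psi$ be smooth, supported in $\mathcal B$, with values in $[0,1]$ and equal to one near the center. Define
$$y=\sqrt{x^2+h^2},\qquad\phi=\psi y^{-q}-y^{-r},\qquad G=q\psi y^{-q-2}+y^{-r-2}.$$
Let $\mathcal R=\{z\in\mathcal B:Rh<x<\rho\}$, with $R$ large and $\rho<\frac12$ small. Until $R$ and $\rho$ are chosen, constants do not depend on them.

For $z\in\mathcal R$ and $k=1,2$, we have $\|D^k\phi\|\le CGy^{2-k}$. The terms in which a derivative falls on $\psi$ satisfy this bound with the extra factor $\rho^{1+r-q}$.

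For $z\in\mathcal R$ and any $z'$, put $u=\|z'-z\|/h$. The ratio $y(z')/y(z)$ lies between $(1+u)^{-1}$ and $1+u$, and $\psi(z')\le\psi(z)+Cuy(z)$. Using $r+1>q$, we obtain
$$G(z')+y(z)\|D^3\phi(z')\|\le C(1+u)^CG(z).\tag{9}$$

*Step 2: the drift.* Suppose that $K\ge\lfloor T/\zeta\rfloor$ and that $z(k)\in\mathcal R$ for $K-\max_jn_j\le k\le K$. Put $\hat x=Q_i(K)-P_{i,\min}$, which is at least $Rh/2$, and $\Xi_K=|x(K)/\hat x-1|$. The increment of $P$ is
$$\frac\zeta{\theta\hat x}\mathcal L\mathbf e_i+O(\zeta)-\zeta\mathcal L\omega(K).$$
Its mean has norm at most $C\sqrt\zeta/R$, and its $k$th absolute moments are $O(\zeta^{k/2})$. The increment of $x$ has mean $\zeta sd(d+1)(p+1)/\hat x+O(\zeta)$ and variance $2\zeta sd(d+1)(1+O(T))$.

Expand $\phi$ to second order. By (9), the expected remainder is at most $C\zeta^{3/2}G/y\le C\zeta G/R$. The leading terms sum to
$$\zeta sd(d+1)\big[q(q-p)\psi y^{-q-2}+r(p-r)y^{-r-2}\big]\ge c_0\zeta G,$$
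with $c_0>0$. Writing $G_K=G(z(K))$, we get
$$\mathbb E\big[\phi(z(K+1))-\phi(z(K))\mid\mathcal F_K\big]\ge\zeta G_K\big(c_0-C_0T-C\rho^{1+r-q}-C/R-C\Xi_K\big).\tag{10}$$
Here $c_0$ and $C_0$ do not depend on $T$, $\mathcal B$ or $\psi$. We choose $T$ first, then $\mathcal B$ and $\psi$, and then $\rho$ and $R$. We can thus make the bracket at least $c_0/2-C\Xi_K$.

*Step 3: entering $\mathcal R$.* The function $y^{-q}-y^{-r}$ is strictly decreasing on $(0,1]$ and negative beyond $1$. Let $\phi_0>0$ be its value at $\rho$. Choose $P^1\in\mathcal X$ near $P^\circ$ and a fixed neighborhood $\mathcal U\subset\mathcal R$ of $(T,P^1)$ on which $x\ge c$ and $\phi\ge\phi_0+c_1$, with $c_1>0$.

Let $K_2=\lfloor T/\zeta\rfloor$. Let $\Omega_1$ be the event that no failure occurs up to $K_2$ and that $z(K)\in\mathcal U$ for $K_2-\max_jn_j\le K\le K_2$. We claim that $\mathbb P\{\Omega_1\}\ge c$.

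Let $\bar P(t)$, $0\le t\le T$, traverse the segment from $P(0)$ to $P^1$. Since the range of $\mathcal L$ is $\mathbf 1^\perp$, there is a continuous $g$ with $g(0)=0$ and
$$\bar P(t)=P(0)-\mathcal L\Big(\int_0^t\nabla f(\bar P)\,dt'+g(t)\Big).$$
By the functional central limit theorem, $\zeta\sum_{K<t/\zeta}\omega(K)$ converges to a vector of independent Brownian motions with strictly increasing deterministic clocks. For each $\varepsilon>0$, it therefore stays within $\varepsilon$ of $g$ with probability bounded below. The gradient is Lipschitz near the segment and near the initial estimates. Moreover, $\zeta n_j\to0$, and the error in (4) is summable. Gronwall's inequality now keeps $P(K)$ within $C\varepsilon+o(1)$ of $\bar P(\zeta K)$. This proves the claim.

*Step 4: approaching the limit.* Condition on $\mathcal F_{K_2}$ and work on $\Omega_1$. Let $\kappa$ be the first $K\ge K_2$ with $z(K)\notin\mathcal R$. Then $\kappa\le2T/\zeta+1$. If generator $i$ is predictive, (4) gives $\Xi_K\le C/R$.

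Suppose that it is uncompensated and that $K_2+\tau\le K<\kappa$. Put $Z_K=h^{-1}\|\zeta\sum_{k=K-\tau}^{K-1}\omega(k)\|$. This variable is independent of $\mathcal F_{K-\tau}$ and has bounded moments by (1). The drift over these $\tau$ steps is at most $C\zeta\tau/(Rh)\le Ch$. Hence
$$\|z(K)-z(K-\tau)\|\le Ch(1+Z_K),\qquad\Xi_K\le C(1+Z_K)/R.$$
By (9),
$$\mathbb E[G_K\Xi_K;\,K<\kappa]\le\frac CR\,\mathbb E[G_{K-\tau};\,K-\tau<\kappa].$$
In the first $\tau$ steps after $K_2$, $\Xi_K$ is bounded. Comparing with $z(K_2)$ in (9) shows that these steps contribute $O(\zeta\tau)=o(1)$ to the sum of the terms $\zeta G_K\Xi_K$.

For large $R$, summing (10) therefore gives, for either kind of generator,
$$\mathbb E\phi(z(\kappa))\ge\phi_0+c_1-o(1).$$
Let $\Omega_2=\Omega_1\cap\{x(\kappa)\le Rh,\ z(\kappa)\in\mathcal B\}$. We have $\phi(z(\kappa))\le h^{-q}$ on $\Omega_2$ and $\phi(z(\kappa))\le\phi_0$ on $\Omega_1\setminus\Omega_2$. Thus $\mathbb P\{\Omega_2\}\ge ch^q$.

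*Step 5: crossing the limit.* Suppose that generator $i$ is predictive, so $h=\sqrt\zeta$. For $K<\kappa$, the variable $\zeta d\,\omega_i(K)$ has Laplace scale at least $ch$. Shifting it by $Rh$ changes its density by a factor of at most $e^{CR}$. On $\{K<\kappa\}$ we thus have
$$\mathbb P\{x(K+1)\le0\mid\mathcal F_K\}\ge e^{-CR}\,\mathbb P\{x(K+1)\le Rh\mid\mathcal F_K\}.$$
Both events force $\kappa=K+1$. Summing over $K$ gives $\mathbb P\{F\}\ge e^{-CR}\mathbb P\{\Omega_2\}$.

Suppose that generator $i$ is uncompensated. On $\Omega_2$, the steps $\kappa,\dots,\kappa+\tau-1$ all use $\hat x>Rh$. Their total drift is at most $C_2h$ as long as the state remains in the doubled ball. It does remain there if the partial sums of $\zeta\omega$ over these steps are at most $\sqrt h$ in norm. By Kolmogorov's inequality, this has probability $1-O(h)$.

With conditional probability at least $c$, the total contribution of the noise to $x$ is below $-(R+C_2)h$. This follows from the central limit theorem for large $\tau$, and from the Laplace tail and symmetry for bounded $\tau$. When both events occur, the run fails by time $\kappa+\tau$. Hence $\mathbb P\{F\}\ge c\,\mathbb P\{\Omega_2\}$. □

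We can now state the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and consider (3) in the regime (5).*

*(i) If $\theta s(d_{\max}+1)<1$, then*
$$\mathbb P\{F\}=\zeta^{\Gamma+o(1)},\qquad\Gamma=\frac12\min_i\,(1-a_i)p_i>0.$$
*Moreover, with probability at least $1-\zeta^{\Gamma+o(1)}$, no failure occurs and $P(K)\to P^\star$. This last statement does not need Assumption 2.*

*(ii) If $\theta s(d_{\max}+1)>1$, then $\liminf_{\zeta\to0}\mathbb P\{F\}>0$.*

**Proof.** For (ii), apply Lemma 4 to a node of maximum degree. For the lower bound in (i), apply it to a minimizing $i$ and let $q\downarrow p_i$.

For the upper bound, fix $0<\gamma<\Gamma$. Choose $q_i\in(0,p_i)$ with $\gamma<(1-a_i)q_i/2$ for all $i$. The singleton terms of $V$ show that
$$V(P)\le\zeta^{-\gamma}\quad\Longrightarrow\quad m_i\ge\zeta^{\gamma/q_i}\ge\chi^2h_i\ \text{ for all }i.\tag{11}$$

Put $K_0=\lceil\ln(1/\zeta)/k_f\rceil$ and $K_1=\lceil\chi/\zeta\rceil$. Let $\Omega_0$ be the event that $\|\omega(K)\|_\infty\le1$ for all $K\ge K_1$ and that
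$$\Big|\sum_{k=K}^{K+t-1}\omega_j(k)\Big|\le\chi b\sqrt t\quad\text{for all }j,\ K\ge0,\ 1\le t\le\max_in_i.$$
The first condition fails with probability at most $\sum_j\sum_{K\ge K_1}b\varphi_j^K$. It implies the second for $K\ge K_1$, because $n_i\le b^2$. For $K<K_1$, use (1) and a union bound. It follows that $1-\mathbb P\{\Omega_0\}$ is smaller than every power of $\zeta$.

Replace each $\omega_j(K)$ by zero whenever $|\omega_j(K)|>\chi b$. This changes nothing on $\Omega_0$, and the truncated noise satisfies condition (a) of Lemma 2.

During the first $K_0$ steps, induction shows that the gradients stay bounded and that $P$ moves by $O(K_0\chi\sqrt\zeta)=o(1)$. Indeed, each $Q_i(K)$ stays within $o(1)$ of the segment between $Q_i(0)$ and $P_i(0)$. In particular $V(P(K_0))\le C$.

Let $\kappa$ be the first $K\ge K_0$ at which either $V(P(K))>\zeta^{-\gamma}$, or $|Q_i(K)-P_i(K)|>\eta m_i(K)$ for some $i$. By (11), Lemma 2 applies at every $K$ with $K_0\le K<\kappa$. Hence $\mathbb EV(P(\min(\kappa,K_1)))\le C\chi$, and Markov's inequality gives
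$$\mathbb P\{\kappa\le K_1,\ V(P(\kappa))>\zeta^{-\gamma}\}\le C\chi\zeta^\gamma.\tag{12}$$

We claim that $\kappa=\infty$ on $\Omega_0$, outside the event in (12). Suppose that $\kappa$ is finite. Then $V(P(\kappa))\le\zeta^{-\gamma}$. For $\kappa\le K_1$ this holds by exclusion, and for $\kappa>K_1$ it follows from case (b) of Lemma 2. So $m_i(\kappa)\ge\chi^2h_i$ for all $i$.

For a predictive generator, $|Q_i(\kappa)-P_i(\kappa)|\le C\zeta$. For an uncompensated one, apply Lemma 3 on the interval $[\max(0,\kappa-\tau_i),\kappa]$ with $\rho=(1+\sqrt s)\chi h_i$. Its hypotheses follow from (11), the definitions of $\kappa$ and $\Omega_0$, and the bound for the first $K_0$ steps. It gives $|Q_i(\kappa)-P_i(\kappa)|\le C\chi h_i$. In both cases the error is $o(m_i(\kappa))$, which contradicts the definition of $\kappa$. Thus $\mathbb P\{F\}\le C\chi\zeta^\gamma$, and we let $\gamma\uparrow\Gamma$.

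It remains to prove convergence on $\Omega_0\cap\{\kappa=\infty\}$. Case (b) of Lemma 2 gives $\limsup_KV(P(K))\le C$. So $P(K)$ and $Q(K)$ eventually lie in a compact box that contains $P^\star$, is strictly within the limits, and does not depend on $\zeta$.

Let $e=P-P^\star$ and $\|e\|_*^2=e^T\mathcal L^\dagger e$, where $\mathcal L^\dagger$ is the pseudoinverse. This is a norm on $\mathbf 1^\perp$. Write $\nabla f(P)-\nabla f(P^\star)=He$, with $H$ diagonal and $cI\le H\le CI$. Then
$$\|(I-\zeta\mathcal LH)e\|_*^2=\|e\|_*^2-2\zeta e^THe+\zeta^2e^TH\mathcal LHe\le(1-c\zeta)\|e\|_*^2.$$
Since $\mathcal L\nabla f(P^\star)=0$, it follows that
$$\|e(K+1)\|_*\le(1-c\zeta)\|e(K)\|_*+C\zeta\big(\|Q(K)-P(K)\|+\|\omega(K)\|\big).$$
Put $\bar e=\limsup_K\|e(K)\|_*$. Almost surely $\omega(K)\to0$, so (3) and (4) give $\limsup_K\|Q-P\|\le C\zeta\bar e\max_in_i$. Therefore $\bar e\le C\zeta\bar e\max_in_i$. Since $\zeta n_i\to0$, we conclude that $\bar e=0$. □

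Theorem 1 shows that $\theta$ cannot be increased freely to reduce the bias of the barrier: with the gain and noise fixed, it is capped by $1/(\zeta b^2(d_{\max}+1))$.

**Remark 1.** The theorem also identifies where predictors are needed. Removing the predictor of generator $i$ preserves the best exponent exactly when $(1-a_i)p_i\ge\min_jp_j$. Consider a star with nine leaves and $\theta s=1/20$. The hub has $p=1$ and each leaf has $p=9$, so $\Gamma=1/2$ with predictors everywhere. The leaves tolerate uncompensated delays up to $\zeta^{-8/9}$ with no loss in the exponent. An uncompensated delay of $\zeta^{-1/2}$ at the hub halves it.

## 5. Accuracy and privacy below the critical gain

In this section all generators are predictive. We show that a gain below the threshold keeps fluctuations small but also leaves the messages informative.

Let $\tilde f_i\in C^2(\mathbb R)$ agree with $f_i$ where $m_i\ge\chi\sqrt\zeta$, and have constant second derivative on each side of that interval. Then $2\alpha_i\le\tilde f_i''\le M$ with $\zeta M\to0$. Let $\tilde P$ solve (3) and (4) with $\tilde f$ in place of $f$ and the same noise. Put $\alpha_{\min}=\min_i\alpha_i$.

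**Theorem 2.** *Let Assumption 1 hold in the regime (5), with all generators predictive and $\theta s(d_{\max}+1)<1$.*

*(i) With probability at least $1-\zeta^{\Gamma+o(1)}$, $P(K)=\tilde P(K)$ for all $K$. For small $\zeta$, all $K$ and all $u\in\mathbb R^N$,*
$$\operatorname{Var}\big(u^T\tilde P(K)\big)\le\frac{u^T\mathcal Lu}{\alpha_{\min}\theta(d_{\max}+1)}.\tag{13}$$

*(ii) Let $P'(0)$ and $P''(0)=P'(0)+\sigma\mathbf e_i$, $\sigma>0$, lie strictly within the limits. Suppose that both runs use the same $Q(0)$. For each fixed $T>0$, an eavesdropper who knows the model and reads the first $\lfloor T/\zeta\rfloor$ rounds can distinguish the two runs with both error probabilities at most*
$$\exp\Big(-\tfrac12\alpha_i^2\sigma^2\theta(d_{\max}+1)T\Big)+o(1).$$

**Proof.** On the event $\Omega_0\cap\{\kappa=\infty\}$ of the preceding proof, each $Q_i(K)$ stays where $\tilde f_i=f_i$. This gives the first claim.

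Let $H_k=\nabla^2\tilde f(Q(k))$ along the modified run. Define $u_K=u$, $u_k=(I-\zeta H_k\mathcal L)u_{k+1}$ and $g_k=\mathcal Lu_{k+1}$. The difference $Q(k)-\tilde P(k)$ is deterministic by (4). So the gradient of $u^T\tilde P(K)$ with respect to $\omega(k)$ is $-\zeta g_k$. Moreover,
$$u_{k+1}^T\mathcal Lu_{k+1}-u_k^T\mathcal Lu_k=2\zeta g_k^TH_kg_k-\zeta^2g_k^TH_k\mathcal LH_kg_k\ge(4\alpha_{\min}-o(1))\,\zeta\|g_k\|_2^2.$$
Summing over $k$ and using (2) bounds the variance by $(1+o(1))\,s\,u^T\mathcal Lu/\alpha_{\min}$, uniformly in $K$ and $u$. Since $s<1/(\theta(d_{\max}+1))$, (13) follows.

For (ii), we may use $\tilde f$, which changes each error probability by $o(1)$. The messages determine $P(K)-P(0)$. They therefore determine the estimates $Q_i'(K)$ and $Q_i''(K)$ that generator $i$ would hold under the two hypotheses. By (4),
$$Q_i''(K)-Q_i'(K)=\sigma\big(1-(1-k_f)^K\big).\tag{14}$$
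Let $\xi_K$ be the sign of the difference between the message of generator $i$ and $\nabla\tilde f_i(Q_i'(K))$. Under the first hypothesis, the $\xi_K$ are independent fair signs. Under the second, for $K\ge K_0$,
$$\mathbb E[\xi_K\mid\mathcal F_K]\ge\varrho:=1-e^{-2\alpha_i\sigma(1-\zeta)/b}.$$
Let $n=\lfloor T/\zeta\rfloor-K_0$, and compare the sum of the last $n$ signs with $n\varrho/2$. By the Azuma–Hoeffding inequality, each error probability is at most $e^{-n\varrho^2/8}$. Finally, $n\varrho^2\to4\alpha_i^2\sigma^2T/s$ and $1/s>\theta(d_{\max}+1)$. □

By (13), each output of the modified run has variance at most $1/(\alpha_{\min}\theta)$. The variance of a region's total output is bounded by a multiple of the number of edges leaving the region. Neither bound involves the algebraic connectivity or the decay rate of the noise. The suppression of large-scale fluctuations by noise that enters through a Laplacian is known in statistical physics (Hexner & Levine, 2017).

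**Remark 2.** Letting $T\to\infty$ in Theorem 2(ii) shows that, in this regime, the full transcript is not $\epsilon$-differentially private for any bounded $\epsilon$. This agrees with the obstruction found by Nozari et al. (2017) for exact average consensus. We have not used the privacy claim in Theorem 2 of Chen et al. (2021). Its proof takes the difference between the two predictions to decay like $(1-k_f)^K$, whereas by (14) that difference tends to $\sigma$.

## 6. Conclusion

We have determined when a logarithmic barrier contains the privacy noise of a predictive ED scheme, in the small-gain regime (5) on unweighted graphs. The threshold depends only on the maximum degree. Below it, the failure exponent is the smallest of $N$ local exponents, each set by one generator's degree and uncompensated delay. With predictors everywhere, the same threshold bounds the output fluctuations and limits the privacy of the initial outputs.

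The results are asymptotic on a fixed network, and the constants in the proof grow quickly with $N$. Bounds that are uniform in the network size, and the critical case $\theta\zeta b^2(d_{\max}+1)=1$, remain open.
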